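# Regularisation by Switching Costs in Dynamic Strategy Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy selection policy can be regularised by computing it with a switching cost above the one actually paid. We ask when this improves expected net rewards uniformly in the unknown parameters. The predictors follow a known exogenous Markov process, and expected rewards are linear in $p$ coefficients estimated with Gaussian error. For two strategies, linear forecasts without intercept and smooth dynamics, we show that raising a small cost tilts the policy towards persistent forecasts. In that setting, under a nondegeneracy condition met by almost every centred Gaussian VAR(1), no data-driven flat increase in the cost dominates the actual cost, however large $p$ is. A surcharge that depends on the state and on the strategy held can dominate. For any number of strategies, under local smoothness and identification conditions, we construct one that is strictly better at every parameter value when $p\ge6$. When $p\le5$, no rule of any kind dominates. For equally persistent Gaussian predictors and spherical estimation error, a flat increase suffices when $p\geq 6$. Under local asymptotics, the actual cost remains inadmissible for $p\ge6$ when the dynamics are estimated.

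## 1 Introduction

This paper studies whether a decision maker who chooses repeatedly among strategies should act as if switching were more expensive than it is. Cordoni, Sancetta and Zhao (2023) argue that she should. They estimate the policy by iterated regressions and use the switching cost as a regularisation parameter, because estimation error causes switches that do not pay. Their evidence for the benefit of a higher cost is empirical and numerical. Their theory proves consistency for the problem with the chosen cost, and does not compare policies computed with different costs.

We make that comparison, evaluating every policy at the cost actually paid. The benchmark is the plug-in rule, which solves the dynamic programme with the estimated rewards and the actual cost. A higher cost obviously helps when the predictors are useless. The question is whether it can help without ever doing harm, that is, whether the plug-in rule is inadmissible.

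A higher cost has two effects. It reduces turnover, which acts as shrinkage. It also changes which predictors the policy responds to, because a persistent forecast is more likely to justify a switch. For two strategies and smooth dynamics, we show that the second effect is proportional to the gradient of the autocorrelation of the sign of the forecast. For strong signals it is of larger order than the first, and it prevents a uniform improvement. A surcharge that varies with the state and the strategy held can cancel the second effect and keep the first.

The link between transaction costs and regularisation in portfolio choice was developed by Olivares-Nadal and DeMiguel (2018) and Hautsch and Voigt (2019). DeMiguel et al. (2015) derive shrinkage portfolios for a multiperiod problem with quadratic costs. Lee (2026) computes the regret of trading bands based on estimated parameters. These papers do not determine when the actual cost is admissible.

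Admissibility of plug-in decisions goes back to Stein (1956) and James and Stein (1961). Stein effects arise in unconstrained quadratic optimisation (Davarnia and Cornuéjols, 2017) and in linear-quadratic policy choice (Kitagawa and Martinalli, 2026). Critical dimensions above three are known in the linear control problem (see Berger et al., 1982). Yamin (2026) proves inadmissibility of a constrained plug-in rule on a bounded parameter space. The closest result to ours is due to Basu et al. (2021). They prove that the plug-in maximiser of a linear objective over a compact set is admissible in every dimension, which is our problem with zero cost. We rely on two classical tools, the limiting Bayes argument of Blyth (1951) and integration by parts as in Stein (1981), and on the view of admissibility in Brown (1971).

There are three contributions, all for rewards that are linear in $p$ estimated coefficients. The first is negative. With two strategies, linear forecasts and a smooth state process whose persistence varies nondegenerately across directions, every flat increase in the cost that has any effect is harmful for some parameter value. The second is positive and sharp. For any number of strategies, under local conditions at finitely many states, a state-dependent surcharge dominates the actual cost when $p\ge6$, while nothing does when $p\le5$. These two results assume Gaussian estimation error and known dynamics. The third contribution extends the inadmissibility to estimated dynamics, in a local asymptotic framework that covers a version of the iterated regression algorithm.

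Section 2 describes the problem and Section 3 the decision rules. Section 4 states the assumptions and results, and Section 5 concludes. The Appendix verifies the assumptions in examples. The proofs are in the Supplement.

## 2 Problem Setup

The state $(S_t)_{t\ge0}$ is a stationary Markov process on a Borel set $\mathcal S\subseteq\mathbb R^d$, with marginal law $P$ and transition operator $\mathbb K$. Decisions do not affect it. At time $t$, a strategy $A_t$ is selected from $\mathcal A=\{1,\dots,m\}$, $m\ge2$. Each switch costs $c>0$.

Let $\varphi:\mathcal S\to\mathbb R^K$ be a vector of basis functions. The conditional expected reward of strategy $a<m$, in excess of that of strategy $m$, is $b_a^\top\varphi(S_t)$. Stack the coefficients in
$$\theta=(b_1,\dots,b_{m-1})\in\mathbb R^p,\qquad p=(m-1)K.$$
Define $\psi_a:\mathcal S\to\mathbb R^p$ by $\theta^\top\psi_a=b_a^\top\varphi$ for $a<m$, and put $\psi_m=0$.

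A policy $\pi$ selects $A_t$, possibly at random, using current and past states and past actions. It is stationary if $A_t$ is a fixed Borel function of $(S_t,A_{t-1})$. The initial strategy $A_{-1}$ is uniform on $\mathcal A$ and independent of the states. This is the law under which Cordoni et al. (2023) measure errors in the value function. For a discount factor $\gamma\in(0,1)$, the *exposure* and *turnover* of $\pi$ are
$$u(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\psi_{A_t}(S_t),\qquad k(\pi)=\mathbb E\sum_{t\ge0}\gamma^t1_{\{A_t\ne A_{t-1}\}}.$$
Its net value and the optimal net value are
$$W(\theta,\pi)=\theta^\top u(\pi)-c\,k(\pi),\qquad W^*(\theta)=\sup_\pi W(\theta,\pi).$$

For coefficients $x\in\mathbb R^p$ and a cost $\lambda>0$, the optimal values satisfy the Bellman equations
$$Q_a=x^\top\psi_a+\gamma\mathbb KV_a,\qquad V_a=\max_{a'}\big(Q_{a'}-\lambda1_{\{a'\ne a\}}\big).\tag{1}$$
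The following policy, denoted by $\pi_{x,\lambda}$, is optimal for $(x,\lambda)$. In state $s$ with inherited strategy $a$, it moves to the first maximiser of $Q_{a'}(s)$ if
$$\max_{a'}Q_{a'}(s)-Q_a(s)>\lambda,\tag{2}$$
and otherwise keeps $a$.

## 3 Decision Rules

The decision maker observes an estimate $X\sim N(\theta,\Omega)$, with $\Omega$ known and positive definite. We write $\|X\|_\Omega^2=X^\top\Omega^{-1}X$ for the Wald statistic. Until Section 4.5, the law of the states is known.

**Example 1.** (Least squares) Suppose that the errors in the reward differences are i.i.d. Gaussian vectors with known covariance, independent of the states. Given the sample states, the least squares estimator is exactly normal and is sufficient for $\theta$.

A *rule* maps $X$, measurably and possibly at random, to a policy $\hat\pi$. The policy is then followed on a new path of states without re-estimation. We distinguish three kinds of rule.

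1. The *plug-in rule* is $\pi_{X,c}$.
2. A *flat rule* is $\pi_{X,\hat c}$, where $\hat c\ge c$ is any function of $X$, possibly randomised. In Example 1, sufficiency implies that this includes costs chosen by cross-validation.
3. A *surcharge rule* computes $Q$ from (1) with $(x,\lambda)=(X,c)$. It then replaces the right side of (2) by $c+\eta(s,a)$, where the function $\eta\ge0$ may depend on $X$.

The *gain* of a rule is
$$G(\theta)=\mathbb E_\theta\big[W(\theta,\hat\pi)-W(\theta,\pi_{X,c})\big].$$
The rule *dominates* if $G\ge0$ everywhere and $G>0$ somewhere. The plug-in rule is *admissible* if no rule dominates.

## 4 Analysis of the Rules

### 4.1 Assumptions

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is a positive constant that may change from line to line. Define $H=\sum_{t\ge0}\gamma^t\mathbb K^t|\varphi|^2$.

**Assumption 1.** (Moments) $\mathbb E|\varphi(S_0)|^2$ and $\mathbb E|\varphi(S_0)|^{-1}$ are finite, and $H$ is bounded on bounded sets.

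**Assumption 2.** (Regular Indifference Points) There are $\theta_0\ne0$, distinct interior points $s_1,\dots,s_{p-1}$ of $\mathcal S$ and pairs of strategies $a_i\neq a_i'$ with the following properties.

1. The maximisers of $a\mapsto\theta_0^\top\psi_a(s_i)$ are exactly $a_i$ and $a_i'$. The vectors $z_i=\psi_{a_i}(s_i)-\psi_{a_i'}(s_i)$ are linearly independent.
2. The map $\varphi$ is $C^1$ near $s_i$, and $\theta_0^\top(\psi_{a_i}-\psi_{a_i'})$ has nonzero gradient at $s_i$.
3. Near $s_i$, $P$ has a density bounded above and away from zero, and $s\mapsto\mathbb K(s,\cdot)$ is Lipschitz in total variation. The set where $\theta_0^\top\psi_a=\theta_0^\top\psi_{a'}$ for some $a\ne a'$ is $\mathbb K(s_i,\cdot)$-null.

The next assumption is used for flat rules only. Let $\mathbb K^*(s,\cdot)$ be the law of $S_0$ given $S_1=s$.

**Assumption 3.** (Heterogeneous Persistence) We have $m=2$, $\mathcal S=\mathbb R^p$ with $p\ge2$, and $\varphi(s)=s$.

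1. $P$ has a positive $C^1$ density $f$ with $f(s)+|\nabla f(s)|\le C(1+|s|)^{-p-1}$.
2. $\mathbb K$ and $\mathbb K^*$ are Lipschitz in total variation. For every slab $B=\{s':|\omega^\top s'|\le t\}$ with $|\omega|=1$,
$$\mathbb K1_B(s)+\mathbb K^*1_B(s)\le Ct,\qquad \mathbb K(1_BH^{1/2})(s)\le Ct(1+|s|).$$
3. The sign autocorrelation
$$\rho(\omega)=\mathbb E\big[\operatorname{sign}(\omega^\top S_0)\operatorname{sign}(\omega^\top S_1)\big]$$
is $C^2$ on the unit sphere, with nonsingular Hessian at each critical point.

The Appendix verifies Assumption 2 for polynomial bases in at least two predictors. It verifies all three assumptions for almost every centred Gaussian VAR(1).

### 4.2 Flat Increases in the Cost

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold. For any $\Omega$, $c$ and $\gamma$, no flat rule dominates. More precisely, either $G(\theta)<0$ for some $\theta$, or the rule almost surely returns a policy that is optimal for $(X,c)$, in which case $G\equiv0$.*

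The theorem holds in every dimension $p\geq 2$ and for every method of choosing the cost. It does not deny that a higher cost helps at particular parameter values. It says that any such benefit is paid for at others.

The mechanism is identified in Lemma S.2. For a unit coefficient vector $\omega$, raising a small cost by $h$ changes the exposure, to first order, by
$$\frac{\gamma h}{2(1-\gamma)}\nabla\rho(\omega).$$
This vector is orthogonal to $\omega$. The leading effect of a higher cost is therefore to rotate the exposure towards more persistent forecasts.

### 4.3 State-Dependent Surcharges

**Theorem 2.** *Suppose that Assumption 1 holds. Let $m$, $\Omega$, $c$ and $\gamma$ be arbitrary.*

1. *If $p\le5$, the plug-in rule is admissible.*
2. *If $p\ge6$ and Assumption 2 holds, there is a surcharge rule with $0\le\eta\le c/\|X\|_\Omega^2$ such that $G(\theta)>0$ for every $\theta$.*
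3. *In the setting of part 2, let $\theta\sim N(0,R^2\Omega)$ with $R\to\infty$. The average gain of that rule is at least $R^{-5}/C$, and the average gain of every rule is at most $CR^{-5}$.*

Under Assumptions 1 and 2, the actual cost is thus admissible if and only if $p\le5$. Whenever it is inadmissible, it can be improved by raising the switching threshold and leaving the estimated action values unchanged. Under Assumption 3, Theorem 1 shows that solving the programme with a higher flat cost cannot achieve this. For comparison, the smallest specification in Cordoni et al. (2023) has four strategies and nine basis functions of the raw state, so that $p=27$.

The threshold has an informal explanation. When the signal has size $r$, the cost changes the decision with probability of order $c/r$, and each change is worth about $c$. This adds a term of order $c^2/r$ to $W^*$, whose second derivative in $r$ is of order $r^{-3}$. Under quadratic loss the second derivative is constant, and the extra three powers move Stein's threshold from three to six. The constants in the theorem depend on the law of the states, and the guaranteed gain may be small.

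### 4.4 Equally Persistent Predictors

When all forecasts have the same dynamics, there is no rotation and a flat rule is enough.

**Theorem 3.** *Let $m=2$, $\varphi(s)=s$, $p\ge6$ and $\Omega=\sigma^2I$. Suppose that the coordinates of $S_t$ are independent stationary Gaussian AR(1) processes with mean zero, unit variance and common coefficient $\beta\in(-1,1)$.*

1. *There is a flat rule, with $\hat c$ a function of $\|X\|_\Omega$, such that $G(\theta)>0$ for every $\theta$.*
2. *If $\beta=0$, this holds for*
$$\hat c=c\Big(1+\frac{\alpha}{1+\|X\|_\Omega^2}\Big),\qquad 0<\alpha\le2(p-5).\tag{3}$$

The gain from (3) can be large. Take $\theta=0$, $c=\sigma\sqrt p$ and $\alpha=2(p-5)$. Formula (S.7) shows that, as $p\to\infty$, the ratio of the expected regret of (3) to that of the plug-in rule tends to $\Pr(Z>3)/\Pr(Z>1)<0.01$, where $Z$ is standard normal.

### 4.5 Estimated Dynamics

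We now let $\Omega$ and the law of the states be unknown. Following the local approach of Hirano and Porter (2009), at sample size $n$ the coefficients are $\theta/\sqrt n$ and the cost is $c/\sqrt n$. The law of the states is fixed. After multiplication by $\sqrt n$, the value of a policy is again $W(\theta,\pi)$.

**Assumption 4.** (Estimators) For every $\theta$ and a known positive sequence $\tau_n\to0$, the following hold.

1. A statistic $X_n$ converges in distribution to $N(\theta,\Omega)$.
2. There are estimators $\hat\Omega$, $\hat u(\pi)$ and $\hat k(\pi)$ whose errors are $o_P(\tau_n)$, uniformly over stationary policies.
3. The estimated policy $\pi_n$ satisfies $W^*(X_n)-W(X_n,\pi_n)=o_P(1)$.

Part 3 says that $\pi_n$ is asymptotically a plug-in policy. The Appendix verifies it for iterated regressions run with the actual cost, when there is no approximation error.

**Theorem 4.** *Let $p\ge6$. There is a policy $\tilde\pi_n$, computed from the statistics in Assumption 4, such that for every law satisfying Assumptions 1, 2 and 4 and every $\theta$,*
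$$\liminf_{n\to\infty}\mathbb E\big[W(\theta,\tilde\pi_n)-W(\theta,\pi_n)\big]>0.$$

This is an existence result. The construction searches over a countable family of policies, and its output need not have the surcharge form.

## 5 Conclusion

Under the local conditions of Theorem 2, the advice to switch more reluctantly than actual costs require is correct in a strong sense once six coefficients are estimated. A suitable surcharge raises expected net value whatever the coefficients are. The form of the penalty matters. A flat increase works in the equally persistent model of Theorem 3, but it cannot be uniformly beneficial under the heterogeneous persistence of Theorem 1.

We have not characterised flat rules when $\rho$ has degenerate critical points or when there are more than two strategies. It also remains to find a surcharge that is easy to compute and has a large gain under general dynamics.

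## Appendix

### A.1 Remarks on Assumptions

**Assumption 1.** This holds for bounded bases that contain an intercept. It also holds for polynomial bases with an intercept when the state is a stable Gaussian VAR(1).

**Assumption 2.** The condition says that, for one coefficient vector, the states at which the two best strategies tie identify that vector up to scale. It excludes finite state spaces.

Suppose that the entries of $\varphi$ are linearly independent polynomials whose span $\mathcal F$ contains the constant and the first two coordinates. Suppose also that each $\mathbb K(s,\cdot)$ has a density, and that the density and Lipschitz conditions in part 3 hold on some open ball. We show that Assumption 2 then holds for every $m$.

Inside the projection of the ball on the first two coordinates, place $y_1,\dots,y_m$ at the successive vertices of a strip of small equilateral triangles. Call $a,a'$ adjacent if $|a-a'|\in\{1,2\}$. Let $f_a(s)=2y_a^\top\bar s-|y_a|^2$, where $\bar s$ holds the first two coordinates of $s$. Where $\bar s$ is the midpoint of two adjacent vertices, exactly those two functions are maximal, and their difference has nonzero gradient. After any small perturbation of the $f_a$ in $\mathcal F$, each adjacent pair is therefore still the only maximal pair on a regular piece of hypersurface in the ball.

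The image of $\varphi$ has dimension at least two. By Bertini's theorem (Jouanolou, 1983, Théorème 6.3), the complex zero set of an element of $\mathcal F$ is irreducible, except for elements in a proper algebraic subset. We can thus choose the perturbation so that each adjacent difference $f_a-f_{a'}$ is irreducible and has the largest degree in $\mathcal F$. Let $\theta_0$ collect the coefficients of the $f_a-f_m$.

Suppose that $g_1,\dots,g_m\in\mathcal F$, and that each adjacent difference $g_a-g_{a'}$ vanishes on the corresponding piece. The piece is Zariski dense in the zero set, so $g_a-g_{a'}=t_{aa'}(f_a-f_{a'})$ for a constant $t_{aa'}$. Summing around a triangle shows that its three constants agree, because two of its differences are linearly independent. Successive triangles share an edge, so all the constants agree. Hence the vectors $\psi_a(s)-\psi_{a'}(s)$, with $s$ in these pieces, span $\theta_0^\perp$, and we can select a basis among them. Finally, the tie set is Lebesgue null.

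**Assumption 3.** Let $S_{t+1}=\Lambda S_t+\varepsilon_{t+1}$ be a centred stationary Gaussian VAR(1) with nonsingular innovation covariance. After a linear change of coordinates, $\operatorname{Var}(S_t)=I$. The forward and backward kernels are $N(\Lambda s,I-\Lambda\Lambda^\top)$ and $N(\Lambda^\top s,I-\Lambda^\top\Lambda)$, and $H(s)\le C(1+|s|^2)$. Assumption 1 and parts 1 and 2 follow. Moreover,
$$\rho(\omega)=\frac2\pi\arcsin(\omega^\top\Lambda\omega).$$
Part 3 therefore holds exactly when $\Lambda+\Lambda^\top$ has distinct eigenvalues, which is true for almost every $\Lambda$. Assumption 3 always implies Assumption 2: take any $\theta_0\neq 0$, and let the $s_i$ be a basis of $\theta_0^\perp$.

**Assumption 4.** Let $\varphi$ be bounded. Suppose that $P$ and $\mathbb K$ are estimated with total variation error $\epsilon_n$, averaged over $P$ in the case of $\mathbb K$. The implied law of $(S_0,\dots,S_t)$ then has error at most $(t+1)\epsilon_n$. The implied $\hat u$ and $\hat k$ have errors $O(\epsilon_n)$ uniformly over policies. If these errors and that of $\hat\Omega$ decay at any polynomial rate, we can take $\tau_n=1/\ln n$.

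For part 3, consider the algorithm of Cordoni et al. (2023) without ridge penalty or capping, and with the cost entered exactly instead of through simulated actions. Let $X_n$ be $\sqrt n$ times the least squares estimator. Subtracting the reward of strategy $m$ and multiplying by $\sqrt n$ leaves the policy unchanged. The iteration becomes
$$\hat Q_a^{(j)}=X_n^\top\psi_a+\gamma\Pi_n\big[\hat V_a^{(j-1)}(S_{t+1})\big],\qquad \hat V_a^{(j)}=\max_{a'}\big(\hat Q_{a'}^{(j)}-c1_{\{a'\ne a\}}\big),$$
where $\Pi_n$ is regression on $\varphi(S_t)$.

Suppose that the states are ergodic, the Gram matrix is nonsingular, and $\mathbb KV$ lies in the span of $\varphi$ for every $V$ of the displayed form. These functions are Lipschitz in their coefficients. By the ergodic theorem, $\Pi_n[V(S_{t+1})]\to\mathbb KV$ uniformly over bounded sets of coefficients. The exact Bellman operator is a contraction in the uniform norm. By induction, the iterates stay within $o_P(1)$ of the exact value iterates for $(X_n,c)$, uniformly in $j$. Part 3 follows when the number of iterations diverges.

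## Supplement: Proofs

### S.1 Preliminaries

Write $x=r\omega$ with $|\omega|=1$, and put $\ell=c/r$. By homogeneity, $\pi_{x,\lambda}=\pi_{\omega,\lambda/r}$. When a policy $\pi'$ is compared with $\pi=\pi_{\omega,\ell}$, we write
$$\Delta u=u(\pi')-u(\pi),\qquad \Delta k=k(\pi')-k(\pi),\qquad \mathcal L=\ell\,\Delta k-\omega^\top\Delta u\ge0.$$
The in-sample loss is $L=W^*(x)-W(x,\pi')=r\mathcal L$. Both $\Delta u$ and $\Delta k$ are bounded over all policies. For any rule,
$$G(\theta)=\mathbb E_\theta\big[(\theta-X)^\top\Delta u-L\big],\tag{S.1}$$
and $G$ is continuous.

Let $g$ be the density of a finite prior measure with finite first moment. Let $\bar g$ be the marginal density of $X$, and $x+v(x)$ the posterior mean. By Fubini's theorem,
$$\int G\,g\,d\theta=\int\big(v^\top\Delta u-L\big)\bar g\,dx.\tag{S.2}$$
For randomised rules, the integrand is averaged over the randomisation. Our bounds on it hold for each realisation.

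The function $W^*$ is convex, and the exposure of any policy optimal at $x$ is a subgradient. For almost every $x$, all optimal policies therefore have the same exposure and turnover.

**Lemma S.1.** *Under Assumption 1, let $\pi=\pi_{\omega,\ell}$ and*
$$B=\Big\{s:\min_{a\ne a'}|\omega^\top(\psi_a-\psi_{a'})(s)|\le2\ell\Big\}.$$

1. *We have $|V_a-V_{a'}|\le\ell$. The strategy selected by $\pi$ has $\omega^\top\psi_a(s)$ within $2\ell$ of the maximum. Outside $B$, it is the maximiser.*
2. *Let a stationary policy $\pi'$ agree with $\pi$ except on a set $E$ of pairs $(s,a)$, where $\pi$ switches to $a'=a'(s)$ and $\pi'$ stays. Put $w(s,a)=\sum_{t\ge0}\gamma^t\Pr^{\pi'}(A_{t-1}=a\mid S_t=s)$. Then $1/m\le w\le1/(1-\gamma)$ and*
$$(\Delta u,\Delta k,\mathcal L)=\sum_a\int1_E\,\big(d_u,\;d_k,\;Q_{a'}-Q_a-\ell\big)\,w\,dP,$$
*for functions $d_u,d_k$ on $E$ satisfying*
$$|d_u-(\psi_a-\psi_{a'})|\le C\,\mathbb K(1_BH^{1/2}),\qquad d_k\le-(1-\gamma)+\frac{\mathbb K1_B}{1-\gamma}.$$

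**Proof.** The bound on $V_a-V_{a'}$ follows from (1). Hence $Q_a-Q_{a'}$ is within $\ell$ of $\omega^\top(\psi_a-\psi_{a'})$. The selected strategy has $Q$ within $\ell$ of the maximum, which gives part 1.

The term $t=0$ gives the lower bound on $w$. Let $u_a(s)$ and $k_a(s)$ be the exposure and turnover of $\pi$ started from $(s,a)$. Telescoping these functions along the path of $\pi'$ gives the performance difference identity (Kakade and Langford, 2002). It is the stated formula, with
$$d_u=\psi_a-\psi_{a'}+\gamma\mathbb K(u_a-u_{a'}),\qquad d_k=-1+\gamma\mathbb K(k_a-k_{a'}).$$
Outside $B$, part 1 gives $u_a=u_{a'}$ and $|k_a-k_{a'}|\le1$. Everywhere, $|u_a|\le CH^{1/2}$ by the Cauchy–Schwarz inequality, and $0\le k_a\le1/(1-\gamma)$. The bounds follow. ∎

### S.2 Proof of Theorem 1

We first compute the effect of a flat increase. Extend $\rho$ to be homogeneous of degree zero, and put
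$$\xi(\omega)=\frac{\gamma}{2(1-\gamma)}\nabla\rho(\omega),\qquad|\omega|=1.$$

**Lemma S.2.** *Suppose that Assumption 1 and parts 1 and 2 of Assumption 3 hold. There are $\ell_0,C>0$ such that, for all unit vectors $\omega$ and $0<\ell<\ell'\le\ell_0$, the policy $\pi'=\pi_{\omega,\ell'}$ satisfies*
$$|\Delta u-h\,\xi(\omega)|\le Ch\ell',\qquad\Delta k\le-h/C,\qquad\text{where }h=\ell'-\ell.$$

**Proof.** Let $\varsigma(s)=\operatorname{sign}(\omega^\top s)$, $e=\mathbb K\varsigma$ and $e^*=\mathbb K^*\varsigma$. The last two functions are Lipschitz and bounded by one. Write $s=y+\tau\omega$ with $y\perp\omega$. All error terms below are uniform in $\omega$ and $y$.

*The switching boundaries.* Let $[\cdot]_\ell$ denote truncation to $[-\ell,\ell]$. By (1), the difference $D_\ell=Q_1-Q_2$ solves
$$D_\ell(s)=\omega^\top s+\gamma\mathbb K[D_\ell]_\ell(s).$$
Thus $|D_\ell-\tau|\le\ell$, and the difference quotients of $D_\ell$ in $\tau$ are $1+O(\ell)$. For small $\ell_0$, the equations $D_\ell=\pm\ell$ have unique roots $\tau^\pm_\ell(y)\in[-2\ell,2\ell]$.

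In the uniform norm, $|D_{\ell'}-D_\ell|_\infty\le\gamma(|D_{\ell'}-D_\ell|_\infty+h)$. Hence $[D_{\ell'}]_{\ell'}-[D_\ell]_\ell$ is $O(h)$ everywhere. It equals $h\varsigma$ where $|\tau|>2\ell'$. The slab condition now gives $D_{\ell'}-D_\ell=h(\gamma e+O(\ell'))$. Evaluating this at $\tau^\pm_{\ell'}$ yields
$$\tau^+_{\ell'}-\tau^+_\ell=h\big(1-\gamma e(y)+O(\ell')\big),\qquad \tau^-_{\ell}-\tau^-_{\ell'}=h\big(1+\gamma e(y)+O(\ell')\big).\tag{S.3}$$
For small $\ell_0$, both differences are at least $(1-\gamma)h/2$. So $\pi'$ differs from $\pi$ only on two layers. It keeps strategy 2 when $\tau^+_\ell<\tau\le\tau^+_{\ell'}$, and it keeps strategy 1 when $\tau^-_{\ell'}\le\tau<\tau^-_\ell$.

*Turnover.* Lemma S.1 gives $d_k\le-(1-\gamma)/2$ for small $\ell_0$. Since $w\ge1/2$ and $f$ is positive and continuous, (S.3) gives $\Delta k\le-h/C$.

*Exposure.* For $t\ge1$, the strategy $A_{t-1}$ under $\pi'$ is determined by $\varsigma(S_{t-1})$ unless $|\omega^\top S_{t-1}|\le2\ell'$. The slab condition for $\mathbb K^*$ gives, almost everywhere,
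$$w(s,1)=\frac{1+\gamma e^*(s)}{2(1-\gamma)}+O(\ell'),\qquad w(s,2)=\frac{1-\gamma e^*(s)}{2(1-\gamma)}+O(\ell').$$
On the layers, $d_u=\pm y+O(\ell'(1+|y|))$, with the plus sign when strategy 1 is kept. Also, $f(s)=f(y)+O(\ell'(1+|y|)^{-p-1})$ there. Integrating first in $\tau$,
$$\Delta u=\frac{h}{2(1-\gamma)}\int_{\omega^\perp}y\big[(1+\gamma e)(1+\gamma e^*)-(1-\gamma e)(1-\gamma e^*)\big]f\,dy+O(h\ell').$$
The bracket equals $2\gamma(e+e^*)$.

It remains to show that $\nabla\rho(\omega)=2\int_{\omega^\perp}y(e+e^*)f\,dy$. For $z\perp\omega$, let $\varsigma_t(s)=\operatorname{sign}((\omega+tz)^\top s)$. Then
$$\rho(\omega+tz)-\rho(\omega)=\int(\varsigma_t-\varsigma)(\mathbb K\varsigma_t+e^*)\,dP=2\int_{\omega^\perp}\int_{-tz^\top y}^{0}(\mathbb K\varsigma_t+e^*)f\,d\tau\,dy.$$
The functions $\mathbb K\varsigma_t$ are uniformly Lipschitz and converge pointwise to $e$. Divide by $t$ and apply dominated convergence. ∎

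Next, we construct a function that increases in the direction of the rotation. It will be used to build priors that favour less persistent forecasts.

**Lemma S.3.** *Under Assumption 3, there is a Lipschitz function $N$ on $\mathbb R^p$ such that $N(\theta)\ge|\theta|$ and, almost everywhere,*
$$\nabla N(\theta)^\top\Omega\,\xi(\theta/|\theta|)\ge|\xi(\theta/|\theta|)|.$$

**Proof.** Consider the $C^1$ tangent field $F(\omega)=(I-\omega\omega^\top)\Omega\xi(\omega)$ on the sphere. Since $\xi^\top F=\xi^\top\Omega\xi$, the derivative of $\rho$ along $F$ is positive except at the finitely many critical points of $\rho$.

At a critical point, the derivative of $F$ is the product of a positive definite matrix and a nonsingular symmetric matrix. It is therefore diagonalisable, with real nonzero eigenvalues $\mu_i$. In a suitable smooth chart centred at the point, $F_i(y)=\mu_iy_i+o(|y|)$. Almost everywhere near the point, the function $\sum_i\operatorname{sign}(\mu_i)|y_i|$ has derivative along $F$ equal to
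$$\sum_i|\mu_i||y_i|+o(|y|)\ge|\xi|/C.$$

Multiply each of these local functions by a smooth cutoff equal to one near its critical point. Add the results, together with a large multiple of $\rho$. This gives a Lipschitz function on the sphere whose derivative along $F$ is at least $|\xi|/C$ almost everywhere. Rescaling and adding a constant, we obtain $\chi\ge0$ with $\nabla\chi^\top F\ge(1+|\Omega|_{\rm op})|\xi|$.

Set $N(r\omega)=re^{\chi(\omega)}$. Then $\nabla N=e^\chi(\omega+\nabla\chi)$, and
$$\nabla N^\top\Omega\xi=e^\chi\big(\omega^\top\Omega\xi+\nabla\chi^\top F\big)\ge|\xi|.\qquad∎$$

**Proof of Theorem 1.** For $R\ge1$, use the prior $g_R=e^{-N/R}$. Its marginal density satisfies $0<\bar g_1\le\bar g_R\le1$. Integration by parts gives
$$v(x)=-R^{-1}\Omega\,\mathbb E[\nabla N(\theta)\mid X=x],$$
so $|v|\le C/R$. The posterior density of $z=\theta-x$ is proportional to the $N(0,\Omega)$ density times a factor between $e^{-C|z|}$ and $e^{C|z|}$. Hence $\mathbb E[|\theta-x|\mid X=x]\le C$. Moreover, $\xi$ is Lipschitz and $\big|\theta/|\theta|-\omega\big|\le2|\theta-x|/r$. Lemma S.3 gives
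$$v(x)^\top\xi(\omega)\le R^{-1}\big(C/r-|\xi(\omega)|\big).\tag{S.4}$$

Consider a flat rule, and put $\ell'=\hat c/r$ and $h=\ell'-\ell$. The optimal value for $(\omega,t)$ is convex in $t$, with subgradient $-k(\pi_{\omega,t})$. Thus turnover is nonincreasing in the cost, and
$$\mathcal L=\int_\ell^{\ell'}\big[k(\pi_{\omega,t})-k(\pi_{\omega,\ell'})\big]dt.\tag{S.5}$$
We bound $\Gamma=v^\top\Delta u-L/2$ in three cases. Let $r_0=\max\{1,2c/\ell_0\}$.

If $r\le r_0$, then $\Gamma\le C/R$.

If $r>r_0$ and $\ell'>\ell_0$, then $\ell\le\ell_0/2$. By (S.5), monotonicity and Lemma S.2, $L\ge1/C$. So $\Gamma\le0$ for large $R$.

If $r>r_0$ and $\ell'\le\ell_0$, the same results give $L\ge rh^2/C$. Since $\ell'=h+c/r$, Lemma S.2 and (S.4) give constants $C_1,C_2$ such that
$$\Gamma\le\frac hR\Big(\frac{C_1}r+C_1h-|\xi(\omega)|\Big)-\frac{2rh^2}{C_2}\le\frac hR\Big(\frac{C_1}r-|\xi(\omega)|\Big)-\frac{rh^2}{C_2},$$
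where the last step holds for $R\ge C_1C_2$. Because $h\ge0$, we have $\Gamma\le0$ unless $|\xi(\omega)|\le C_1/r$. On that set, maximising over $h$ gives $\Gamma\le CR^{-2}r^{-3}$. The zeros of $\xi$ are nondegenerate, so the set has surface measure $O(r^{-(p-1)})$.

Combining the three cases, for large $R$,
$$\int\max\{\Gamma,0\}\,\bar g_R\,dx\le\frac CR+\frac C{R^2}\int_{r_0}^\infty r^{-3}dr\le\frac CR.$$
If $G\ge0$ everywhere, (S.2) gives $0\le C/R-\frac12\int L\,\bar g_1\,dx$. Letting $R\to\infty$, we find that $L=0$ almost everywhere. The rule is then almost surely optimal for $(X,c)$, so $\Delta u=0$ almost surely and $G\equiv0$ by (S.1). ∎

### S.3 Proof of Theorem 2

Replacing $\theta$, $X$ and $\psi_a$ by $\Omega^{-1/2}\theta$, $\Omega^{-1/2}X$ and $\Omega^{1/2}\psi_a$, we may take $\Omega=I$. Assumption 2 is preserved, and $|\psi_a-\psi_{a'}|\ge|\varphi|/C$ for $a\ne a'$.

#### S.3.1 An Upper Bound on Average Gains

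Let $\Xi$ be a finitely supported probability on $(0,1/4]$, and consider the prior
$$g(\theta)=\int(1-t)^{-p/2}\exp\Big(-\frac{t|\theta|^2}{2(1-t)}\Big)d\Xi(t).$$
Then $g(\theta)\ge e^{-|\theta|^2/6}$. The marginal density and posterior shift are given by
$$\bar g(r)=\int e^{-tr^2/2}d\Xi(t),\qquad v(x)=-\bar t(r)x,\qquad\bar t(r)=\frac{\int te^{-tr^2/2}d\Xi(t)}{\bar g(r)}.$$
Both $\bar g$ and $\bar t$ are nonincreasing, the derivative of $\bar t$ being $-r$ times a variance.

**Lemma S.4.** *Under Assumption 1, there is a constant $C$ such that, for every rule and every $\Xi$,*
$$\int G\,g\,d\theta\le C\,\bar t(0)+C\sum_{i\ge1}2^{i(p-1)}\bar g(2^i)\,\bar t(2^i)^2.$$

**Proof.** Let $M(r)$ be the average of $\omega^\top u(\pi_{r\omega,c})$ over the unit sphere. It is nondecreasing, by convexity of $W^*$. Let $M_\infty$ be the average of $(1-\gamma)^{-1}\mathbb E\max_a\omega^\top\psi_a(S_0)$. For $z\ne0$, the proportion of the sphere on which $|\omega^\top z|\le2\ell$ is at most $C\ell/|z|$. By part 1 of Lemma S.1,
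$$0\le M_\infty-M(r)\le C\ell^2\,\mathbb E|\varphi(S_0)|^{-1}\le Cr^{-2}.$$

Put $x'=(1-\bar t(r))x$. Then
$$v^\top\Delta u-L=W(x',\hat\pi)-W(x',\pi_{x,c})\le(x-x')^\top\big(u(\pi_{x,c})-u(\pi_{x',c})\big),$$
by optimality of $\pi_{x',c}$ at $x'$ and of $\pi_{x,c}$ at $x$. The spherical average of the right side is $r\bar t(r)[M(r)-M(r-r\bar t(r))]$.

The region $r\le2$ therefore contributes at most $C\bar t(0)$ to (S.2). For $r\in[q,2q]$ with $q=2^i$, we have $r\bar t(r)\le h:=2q\bar t(q)\le q/2$. Also,
$$\int_q^{2q}[M(r)-M(r-h)]\,dr\le h\,[M_\infty-M(q/2)]\le Chq^{-2}.$$
This shell contributes at most $Cq^{p-1}\bar g(q)h^2q^{-2}$, which is the stated term. ∎

#### S.3.2 Construction of the Surcharge

The next lemma reduces the exposure without rotating it. It delays switches in both directions near each indifference point, and balances the delays.

**Lemma S.5.** *Suppose that Assumptions 1 and 2 hold and $p\ge2$. There are an open spherical cap $\mathcal O$ and constants $\ell_0,\delta_0,C_0>0$ with the following property. For $\omega\in\mathcal O$, $0<\ell\le\ell_0$ and $0<\delta\le\delta_0$, there is a surcharge $0\le\eta\le C_0\delta$ whose addition to the threshold of $\pi_{\omega,\ell}$ gives*
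$$\Delta u=-\ell\delta\,\omega,\qquad\mathcal L\le C_0\delta^2.\tag{S.6}$$
*The surcharge can be chosen measurably in $(\omega,\ell,\delta)$.*

**Proof.** *Local estimates.* Let $\omega_0=\theta_0/|\theta_0|$. Let $g_i>0$ be the length and $v_i$ the direction of the gradient of $\omega_0^\top(\psi_{a_i}-\psi_{a_i'})$ at $s_i$. Define the cylinder
$$Z_i=\{s_i+y+\tau v_i:\ y\perp v_i,\ |y|\le\epsilon,\ |\tau|\le\epsilon\},$$
and let $b$ be the volume of its base, with $b=1$ if $d=1$. Put $D_i=Q_{a_i}-Q_{a_i'}$. It differs from $\omega^\top(\psi_{a_i}-\psi_{a_i'})$ by $\gamma\mathbb K(V_{a_i}-V_{a_i'})$, which is bounded by $\ell$ and has Lipschitz constant $O(\ell)$ near $s_i$.

We first take $\epsilon$ small, and then take $(\omega,\ell)$ close to $(\omega_0,0)$ with $\ell\le\min_i g_i\epsilon/4$. The cylinders are then disjoint, and $Q_{a_i}$ and $Q_{a_i'}$ exceed all other action values on $Z_i$. Along each axial segment of $Z_i$, the difference quotients of $D_i$ lie in $[g_i/2,2g_i]$, and $D_i$ rises from below $-g_i\epsilon/2$ to above $g_i\epsilon/2$. For $0\le t\le g_i\epsilon/4$ and any function $w$ with values in $[1/m,1/(1-\gamma)]$, it follows that
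$$\kappa_1bt\le\int_{Z_i\cap\{\ell<\pm D_i\le\ell+t\}}w\,dP\le\kappa_2bt.$$
The constants $\kappa_1,\kappa_2>0$ do not depend on $\epsilon$.

The $z_i$ span $\omega_0^\perp$. For $\omega$ near $\omega_0$, the vectors $z_1,\dots,z_{p-1},\omega$ therefore form a basis whose coordinate functionals have norm at most a fixed $\kappa_3$.

With $B$ as in Lemma S.1, we have $\mathbb K1_B\le\mathbb K1_B(s_i)+C\epsilon$ on $Z_i$. The first term tends to zero as $(\omega,\ell)\to(\omega_0,0)$, because the tie set is null. Since $\gamma\mathbb KH\le H$, we also have $\mathbb K(1_BH^{1/2})\le C(\mathbb K1_B)^{1/2}$ on $Z_i$. By Lemma S.1, the choices above can be made so that, on $Z_i$,
$$|d_u\mp z_i|\le\frac{\kappa_1}{p\kappa_2\kappa_3},\qquad d_k\le-\frac{1-\gamma}2.$$
Here the upper sign applies when $a_i$ is kept and the lower sign when $a_i'$ is kept. This fixes $\epsilon$, $\mathcal O$ and $\ell_0$.

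*A family of surcharges.* Let $\bar\zeta=\delta/((1-\gamma)\kappa_1b)$, and choose $\delta_0$ so that $2\bar\zeta\le\min_i g_i\epsilon/4$. For $t\in[-1,1]^{p-1}$ and $\zeta\in[0,\bar\zeta]$, set
$$\eta(s,a_i)=\zeta(1+t_i),\qquad\eta(s,a_i')=\zeta(1-t_i),\qquad s\in Z_i,$$
and $\eta=0$ otherwise. Let $\mu_i^+$ and $\mu_i^-$ be the $w\,dP$-masses of the switches prevented in $Z_i$ out of $a_i$ and $a_i'$, respectively. Let $\mu$ be the total mass. Then
$$\kappa_1b\zeta(1\pm t_i)\le\mu_i^\pm\le\kappa_2b\zeta(1\pm t_i),\qquad2\kappa_1b\zeta\le\mu\le2p\kappa_2b\zeta.$$
The level sets of $D_i$ in $Z_i$ are $P$-null. When $(t,\zeta)$ converges, each action therefore converges almost surely. By dominated convergence, $\Delta u$ is continuous in $(t,\zeta)$.

*Balancing.* For $i<p$, let $F_i(t,\zeta)$ be the coordinate of $\Delta u$ on $z_i$ in the basis above. Lemma S.1 gives
$$|F_i-(\mu_i^+-\mu_i^-)|\le\frac{\kappa_1\mu}{p\kappa_2}\le2\kappa_1b\zeta.$$
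Hence $F_i\le0$ when $t_i=-1$, and $F_i\ge0$ when $t_i=1$.

Let $F_p=-\omega^\top\Delta u-\ell\delta$. It is negative when $\zeta=0$. Since $\mathcal L\ge0$,
$$-\omega^\top\Delta u\ge-\ell\,\Delta k\ge\ell(1-\gamma)\mu/2\ge\ell(1-\gamma)\kappa_1b\zeta,$$
so $F_p\ge0$ when $\zeta=\bar\zeta$.

The theorem of Miranda (1940) states that a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if its $i$th component is nonpositive on the $i$th lower face and nonnegative on the opposite face. At a zero of $(F_1,\dots,F_p)$, we have $\Delta u=-\ell\delta\omega$. Moreover, $\eta\le2\bar\zeta$, and Lemma S.1 gives $\mathcal L\le2\zeta\mu\le4p\kappa_2b\bar\zeta^2$. This proves (S.6).

The map $(F_1,\dots,F_p)$ is Borel in $(\omega,\ell,\delta)$ and continuous in $(t,\zeta/\bar\zeta)$, which ranges over a fixed compact box. Its zeros therefore admit a Borel selection, by Filippov's theorem (Aliprantis and Border, 2006, Theorem 18.17). ∎

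#### S.3.3 The Gain from Reducing the Exposure

**Lemma S.6.** *Let $p\ge6$, $r_0>0$ and $\mathcal C=\{r\omega:r\ge r_0,\ \omega\in\mathcal O\}$ for a cap $\mathcal O$. If $X=r\omega\sim N(\theta,I)$, then*
$$\mathbb E\Big[\Big(r^{-4}(X-\theta)^\top\omega-\tfrac12r^{-5}\Big)1_{\mathcal C}(X)\Big]\ge\tfrac12\mathbb E\big[r^{-5}1_{\mathcal C}(X)\big]>0.$$

**Proof.** Fix $\omega$, and let $\nu_\theta(r)$ be the density of $X$ at $r\omega$. Then $\nu_\theta'(r)=-(r\omega-\theta)^\top\omega\,\nu_\theta(r)$, and
$$-\int_{r_0}^\infty r^{p-5}\nu_\theta'(r)\,dr=r_0^{p-5}\nu_\theta(r_0)+(p-5)\int_{r_0}^\infty r^{p-6}\nu_\theta(r)\,dr.$$
Drop the positive boundary term, integrate over $\mathcal O$ and use $p-5\ge1$. ∎

**Proof of Theorem 2.** *Part 1.* Let $\Xi$ be uniform on $\{4^{-1},\dots,4^{-J}\}$, so that $\bar t(0)\le1/J$. Put $y_{ij}=4^{i-j}$. For $p\le5$, the $i$th term of the series in Lemma S.4 is at most
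$$\frac1J\,\frac{\big(\sum_{j\le J}y_{ij}e^{-y_{ij}/2}\big)^2}{\sum_{j\le J}e^{-y_{ij}/2}}.$$
The numerator is bounded uniformly in $i$ and $J$. For $i\le J$, the sum in the denominator is at least $e^{-1/2}(J-i+1)$. These terms add up to $O(J^{-1}\ln J)$. For $i>J$, the Cauchy–Schwarz inequality bounds the term by $J^{-1}\sum_{j\le J}y_{ij}^2e^{-y_{ij}/2}$. These terms add up to at most
$$J^{-1}\sum_{l\ge1}l\,16^le^{-4^l/2}=O(J^{-1}).$$
If $G\ge0$, we conclude that $\int G(\theta)e^{-|\theta|^2/6}d\theta=O(J^{-1}\ln J)$. Letting $J\to\infty$ and using continuity gives $G\equiv0$.

*Part 2.* Fix $0<\alpha\le c^2/(2C_0)$. Choose $r_0\geq 1$ so that $\ell=c/r\le\ell_0$ and $\delta=\alpha/(cr^3)\le\delta_0$ for $r\ge r_0$. When $X\in\mathcal C$, use the policy of Lemma S.5. Otherwise use the plug-in policy. In the original units, the surcharge is at most $rC_0\delta\le c/r^2$. On $\mathcal C$, (S.6) gives
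$$\Delta u=-\alpha r^{-4}\omega,\qquad L\le rC_0\delta^2\le\tfrac12\alpha r^{-5}.$$
By (S.1) and Lemma S.6, $G(\theta)\ge\frac\alpha2\mathbb E_\theta[r^{-5}1_{\mathcal C}(X)]>0$.

*Part 3.* Under the prior, $X\sim N(0,(1+R^2)I)$, so the last bound averages to at least $R^{-5}/C$. For the upper bound, apply Lemma S.4 with $\Xi$ concentrated at $t=1/(1+R^2)$. This gives $\int Gg\le C(t+t^{2-(p-1)/2})$. The prior $g$ has total mass $(2\pi/t)^{p/2}$, so the average gain is at most $Ct^{5/2}$. ∎

### S.4 Proof of Theorem 3

Dividing rewards and costs by $\sigma$, we may take $\sigma=1$.

*Part 1.* The state process is rotation invariant, so $u(\pi_{\omega,\ell})=U(\ell)\omega$ for a scalar function $U$. Lemma S.2 applies and shows that $U$ is continuous on $(0,\ell_0]$. For $\ell'=\ell+h\le\ell_0$, optimality of $\pi_{\omega,\ell}$ and $\pi_{\omega,\ell'}$ gives
$$\ell\,|\Delta k|\le U(\ell)-U(\ell')\le\ell'\,|\Delta k|,$$
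while Lemma S.2 gives $|\Delta k|\ge h/C$. For small $\ell$ and $\delta$, the intermediate value theorem provides a smallest $h\le C\delta$ with $U(\ell)-U(\ell')=\ell\delta$. Then $|\Delta k|\le\delta$ and $\mathcal L\le h|\Delta k|\le C\delta^2$. Thus a flat increase achieves (S.6) on the whole sphere, with $h$ independent of $\omega$. The proof of part 2 of Theorem 2 now applies.

*Part 2.* Let $\nu$ be the standard normal density. When $\beta=0$, we have $Q_1-Q_2=\omega^\top s+q$, where $q=\gamma\mathbb E[\omega^\top S_0+q]_\ell$. This equation defines a contraction, and its solution is $q=0$. Hence
$$(1-\gamma)\,u(\pi_{\omega,\ell})=\nu(\ell)\,\omega,\qquad(1-\gamma)\,k(\pi_{\omega,\ell})=\int_\ell^\infty\nu(y)\,dy.\tag{S.7}$$
Put $g=\alpha/(1+r^2)$ and $y_t=\ell(1+tg)$. For the rule (3), (S.7) gives $(1-\gamma)\Delta u=-\epsilon(r)\omega$, where
$$\epsilon(r)=\ell^2\int_0^1g(1+tg)\,\nu(y_t)\,dt,\qquad(1-\gamma)L=r\ell^2\int_0^1tg^2\,\nu(y_t)\,dt.$$
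The function $\epsilon$ is bounded. Integrating by parts along rays, as in Lemma S.6,
$$(1-\gamma)G(\theta)=\mathbb E_\theta\big[\epsilon'(r)+(p-1)\epsilon(r)/r-(1-\gamma)L\big].$$

Let $z=r^2/(1+r^2)$. Then $rg'=-2zg$, $r^2g=\alpha z$ and $g=\alpha(1-z)$. Since $\nu(y_t)$ increases in $r$, the expression in brackets is at least $r^{-1}\ell^2g\int_0^1T(t)\nu(y_t)\,dt$, where
$$T(t)=(p-3)(1+tg)-2z(1+2tg)-t\alpha z=p-3-2z+t\alpha\big[(1-z)(p-3-4z)-z\big].$$
For $p\ge6$, the last bracket is at least $4(1-z)^2-1\ge-1$. Hence $T(t)>p-5-t\alpha$. Both $p-5-t\alpha$ and $\nu(y_t)$ decrease in $t$, so Chebyshev's integral inequality gives
$$\int_0^1T(t)\nu(y_t)\,dt>\Big(p-5-\frac\alpha2\Big)\int_0^1\nu(y_t)\,dt\ge0.\qquad∎$$

### S.5 Proof of Theorem 4

The statistics $\hat\Omega^{-1/2}X_n$ and $\hat\Omega^{1/2}\hat u$ satisfy Assumption 4 in the standardised problem. We may therefore take $\Omega=I$. The constants in Lemma S.5 depend on the unknown law, and the first task is to select them from the data.

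*Selection.* Let $\Pi_0$ be the countable family of stationary policies that, for each inherited strategy, are constant on each cell of a finite dyadic grid and constant outside it. For any $P$, every stationary policy is a limit in $P$-measure of members of $\Pi_0$. Exposure and turnover converge along such a sequence, since the probability of a disagreement before any fixed date tends to zero.

Enumerate the triples $(\mathcal O_j,r_j,\alpha_j)$ in which $\mathcal O_j$ belongs to a countable base of caps and $r_j\ge1$ and $\alpha_j>0$ are rational. Let $\mathcal C_j$ be the corresponding set in Lemma S.6. For $x=r\omega\in\mathcal C_j$, define
$$d_j(x,\pi,\pi')=\big|u(\pi')-u(\pi)+\alpha_jr^{-4}\omega\big|+\frac{W^*(x)-W(x,\pi)}r+\frac{\big[W(x,\pi)-W(x,\pi')-\frac12\alpha_jr^{-5}\big]_+}r,$$
$$\Delta_j=\sup_{x\in\mathcal C_j}\ \inf_{\pi,\pi'\in\Pi_0}d_j(x,\pi,\pi').$$
By the proof of part 2 of Theorem 2, $\Delta_j=0$ for some $j$. Let $j^*$ be the first such index.

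Define $\hat d_j$ and $\hat\Delta_j$ in the same way from $\hat u$ and $\hat k$, taking the supremum in $W^*$ over $\Pi_0$. Since $r\ge1$, their errors are $o_P(\tau_n)$ uniformly in all arguments. Let $\hat\jmath$ be the first index with $\hat\Delta_j\le\tau_n$. Then $\hat\jmath=j^*$ with probability tending to one.

If $\hat\jmath$ exists and $X_n\in\mathcal C_{\hat\jmath}$, take the first pair in $\Pi_0$ with $\hat d_{\hat\jmath}(X_n,\pi,\pi')\le2\tau_n$, and set $\tilde\pi_n=\pi'$. Otherwise, set $\tilde\pi_n=\pi_n$.

*Comparison.* Write $X_n=r\omega$, and note that $r=O_P(1)$. On the event that $\hat\jmath=j^*$ and $X_n\in\mathcal C_{j^*}$, the selected pair satisfies
$$W(\theta,\pi')-W(\theta,\pi)\ge\alpha_{j^*}\Big(r^{-4}(X_n-\theta)^\top\omega-\tfrac12r^{-5}\Big)-o_P(1).\tag{S.8}$$
On the same event, both $\pi$ and $\pi_n$ are within $o_P(1)$ of being optimal at $X_n$.

The exposure of an $\epsilon$-optimal policy at $x$ is an $\epsilon$-subgradient of $W^*$ at $x$. The diameter of the set of $\epsilon$-subgradients is upper semicontinuous in $x$. It decreases to zero with $\epsilon$ wherever $W^*$ is differentiable, hence almost everywhere. By the portmanteau theorem, $u(\pi)-u(\pi_n)=o_P(1)$ on the event above. It follows that $W(\theta,\pi)-W(\theta,\pi_n)=o_P(1)$ there, so we can replace $\pi$ by $\pi_n$ in (S.8).

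For fixed $\theta$, values are bounded over all policies. The leading term of (S.8), multiplied by $1_{\mathcal C_{j^*}}(X_n)$, is a bounded and almost everywhere continuous function of $X_n$. Weak convergence and Lemma S.6 give
$$\liminf_{n\to\infty}\mathbb E\big[W(\theta,\tilde\pi_n)-W(\theta,\pi_n)\big]\ge\frac{\alpha_{j^*}}2\,\mathbb E_\theta\big[|X|^{-5}1_{\mathcal C_{j^*}}(X)\big]>0.\qquad∎$$
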